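\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condi}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bW}{\bm{W}}
\newcommand{\hk}{\widehat{k}}
\newcommand{\zl}{\underline{\zeta}}
\newcommand{\zu}{\overline{\zeta}}
\newcommand{\Mn}{\overline{M}_n}
\newcommand{\ind}[1]{\bm{1}_{\{#1\}}}

\title{\bf A Short Proof of the Validity of Variance Difference Tests for
Regression Heteroskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{chi2022} used random forests and knockoff features to build two tests for
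heteroskedasticity in high-dimensional regression, and justified their P-values
by a normal approximation stated in four theorems. We derive all four, including
their explicit error terms, from one finite-sample inequality with a short
elementary proof. The idea is to compare the test statistic with its oracle
version after applying the normal distribution function to both. On this scale
studentization is a Lipschitz perturbation, so first moments suffice and no
exceptional events, truncation or union bounds are needed. The only external
theorem used is the classical Berry--Esseen inequality. The argument also removes
the boundedness assumption on the mean function and its estimate, as well as the
restriction on the number of features. The four power theorems of
\citet{chi2022} follow from a second short inequality.
\end{abstract}

\section{Introduction}

A feature may affect the spread of a response without affecting its mean. Such
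effects are of interest in genetics and finance, but the classical test of
\citet{breusch1979} was designed for a linear mean and few features. To go beyond
that setting, \citet{chi2022} considered a response $Y$ and features
$\bX=(X_1,\dots,X_p)^\top$ satisfying
\begin{equation}\label{model}
Y=m(\bX)+\varepsilon\,\zeta(\bX_{S^*}).
\end{equation}
Here $m$ and $\zeta>0$ are unknown functions, $S^*\subset\{1,\dots,p\}$ indexes
the features that enter the conditional variance, and $\varepsilon$ is
independent of $\bX$ with $\E\varepsilon=0$ and $\E\varepsilon^2=1$. Chi proposed
the variance difference (VD) test for $H_0:j\notin S^*$ and the variance
difference Breusch--Pagan (VDBP) test for $H_0:S^*=\emptyset$. The main result of
that paper, divided among its Theorems 1--4, is that both tests can be calibrated
by the standard normal distribution. Its Theorems 5--8 concern power. Our goal is
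to prove these results simply and with no loss of strength.

Most of the work in the original proof goes into the estimated denominator of the
test statistic. For the VD test, the fourth powers of the residuals are expanded,
and the resulting terms and those of the numerator are controlled on eight
events. For the VDBP test, the sample variances are controlled simultaneously
over all $p$ features by truncation and Hoeffding's inequality. The expansion
requires a bounded estimate of $m$, and the simultaneous control restricts the
growth of $p$.

Three observations replace this work. First, conditioning on the training and
selection samples fixes the selected feature in the denominator as well as in the
numerator. Second, the sample standard deviation is a seminorm, so one triangle
inequality bounds the effect of estimating $m$ on both parts of the statistic.
Third, the standard normal distribution function $\Phi$ satisfies
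\begin{equation}\label{key}
|\Phi(y/\lambda)-\Phi(x)|\le\tfrac12\big(|y-x|+|\lambda-1|\big)
\qquad\text{for all }x,y\in\R\text{ and }\lambda\ge0 .
\end{equation}
Because \eqref{key} holds even when the denominator $\lambda$ is near zero, we
may simply take expectations in it.

Related work supplies several of our ingredients. The closest results outside
\citet{chi2022} are those for the generalised covariance measure
\citep{shah2020} and its weighted version \citep{scheidegger2022}. The VD
statistic has the form of the latter with both responses equal to $Y$, so a limit
theorem free of $p$ is to be expected from Theorem 3 of \citet{scheidegger2022}.
That theorem is asymptotic and does not give Chi's finite-sample bounds. For
debiased estimators of linear functionals, \citet{chernozhukov2021} give
finite-sample bounds that treat the numerator and the variance estimate
separately. \citet{kim2024} handle split-sample studentized statistics through
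the Berry--Esseen theorem for Student's statistic \citep{bentkus1996}, a much
deeper result that we do not need.

As for the individual steps, the decomposition of a product of residuals into
oracle, linear and quadratic parts is used by \citet{shah2020} and
\citet{chi2022}, and bounding the quadratic part of the denominator by an
$\ell_1$ norm follows \citet{shah2020}. The triangle inequality for empirical
$L^2$ norms is a familiar tool in variance estimation \citep{chernozhukov2018}.
Conditioning on a split is standard \citep{rinaldo2019}, and Chi uses it for the
oracle numerator. Inequality \eqref{key} is a variant of textbook bounds for
$\Phi$ under shifts and scalings \citep[Chapter 5]{petrov1995}, and our last step
is the usual passage from Wasserstein to Kolmogorov distance
\citep[Proposition 1.2]{ross2011}. Our contribution is the short route through
these tools.

Section~\ref{sec2} writes the tests in a common form. Sections~\ref{sec3}
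and~\ref{sec4} state the results on size and power, and Section~\ref{sec5}
discusses their scope. Complete proofs, which invoke no result of
\citet{chi2022}, are in the Supplementary Material after the references.

\subsection{Notation}
For $w\in\R^n$ with average $\bar w$, let
\[
L(w)=n^{-1/2}\sum_{i=1}^nw_i,\qquad
s(w)=\Big\{n^{-1}\sum_{i=1}^n(w_i-\bar w)^2\Big\}^{1/2}.
\]
We write $\zl=\inf\zeta$ and $\zu=\sup\zeta$, where $\zeta$ is a constant if
$S^*=\emptyset$. The vector $\bX_{-l}$ is $\bX$ without its $l$th entry,
$x\vee y=\max\{x,y\}$, and $N$ is a standard normal variable. We set $0/0=0$,
$y/0=\pm\infty$ according to the sign of $y\ne0$, $\Phi(-\infty)=0$ and
$\Phi(\infty)=1$.

\section{The testing procedures}\label{sec2}

\subsection{Coordinate-wise knockoffs}
Each $X_l$ comes with a coordinate-wise knockoff $\widetilde X_l$, a notion that
Chi adapted from \citet{candes2018}. This means that $(\bX_{-l},\widetilde X_l)$
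has the law of $(\bX_{-l},X_l)$, and that $\widetilde X_l$ and $Y$ are
independent given $\bX$. By \eqref{model}, $\varepsilon$ is then independent of
$(\bX,\widetilde X_l)$.

\subsection{VD and VDBP tests}\label{sec2.2}
We work in the setting of Sections 3--4 of \citet{chi2022}. A training sample
$\mathcal X_0$, taken to include any algorithmic randomness, yields an estimate
$\widehat m$ of $m$, such as a random forest. The inference sample $\mathcal X_1$
and the selection sample $\mathcal X_2$ each consist of $n$ i.i.d.\ copies of
$(Y,\bX,\widetilde{\bX})$. For a pair $k=(l,a)$ of a feature index $l$ and a
break $a\in\R$, define
\[
d_k=\ind{X_l\le a}-\ind{\widetilde X_l\le a},\qquad
W_k=d_k\,\zeta^2(\bX_{S^*})\,\varepsilon^2,\qquad
\widehat W_k=d_k\,[Y-\widehat m(\bX)]^2,
\]
and let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $W_k$. Let
$\bW_k,\widehat{\bW}_k\in\R^n$ list the values of $W_k,\widehat W_k$ on
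$\mathcal X_1$, and put
\[
T_k=L(\widehat{\bW}_k),\qquad \widehat\sigma_k=s(\widehat{\bW}_k).
\]
Let $G_k$ be the average of $\widehat W_k$ over $\mathcal X_2$. Each test selects
a maximizer $\hk=(\widehat l,\widehat a)$ of $|G_k|$ over a finite set $K$, and
rejects when $|T_{\hk}/\widehat\sigma_{\hk}|$ exceeds a threshold $t>0$. With
break candidates $\kappa_1<\dots<\kappa_R$, the four tests are as follows.
\begin{center}
\begin{tabular}{llcc}
\toprule
& & \multicolumn{2}{c}{Chi's theorem on}\\
Test & $K$ & size & power\\
\midrule
VD, given break & $\{(j,a)\}$ & 1 & 5\\
VDBP, given break & $\{1,\dots,p\}\times\{a\}$ & 2 & 6\\
VD, selected break & $\{j\}\times\{\kappa_1,\dots,\kappa_R\}$ & 3 & 7\\
VDBP, selected break & $\{1,\dots,p\}\times\{\kappa_1,\dots,\kappa_R\}$ & 4 & 8\\
\bottomrule
\end{tabular}
\end{center}
A given break is the case $(R,\kappa_1)=(1,a)$.

\section{Analysis of the tests under the nulls}\label{sec3}

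\subsection{Regularity conditions}
We number the conditions as in \citet{chi2022}.

\begin{condi}\label{c1}
The mean squared error $\E[m(\bX)-\widehat m(\bX)]^2$ is at most $B_1\in(0,1)$.
\end{condi}
\begin{condi}\label{c2}
$|m(\bX)|\vee|\widehat m(\bX)|\le\Mn$ almost surely, where $\Mn\ge1$.
\end{condi}
\begin{condi}\label{c3}
There is $c>0$ such that $\PP(d_k\ne0)\ge c$ for every $k\in K$.
\end{condi}
\begin{condi}\label{c4}
$\mathcal X_0$, $\mathcal X_1$, $\mathcal X_2$ and $(Y,\bX,\widetilde{\bX})$ are
mutually independent.
\end{condi}

Condition~\ref{c3} is weaker than Chi's version. The latter includes
$\PP(X_l\le\kappa_1,\widetilde X_l>\kappa_R)>c$ for each feature $l$ under
consideration, and on this event $d_{(l,\kappa_r)}=1$ for every $r$. We use
Condition~\ref{c2} only for power.

Our two theorems hold for each fixed $n$. In the corollaries, the model, $p$ and
$B_1$ may vary with $n$. As in the original proofs, $R$, $1/c$, $1/\zl$, $\zu$
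and the assumed moments of $\varepsilon$ are then understood to stay bounded.

\subsection{Normal approximation and test sizes}
Define
\[
Z=\frac{T_{\hk}-\sqrt n\,\mu_{\hk}}{\widehat\sigma_{\hk}},\qquad
\sigma_0=\zl^2\,(c\,\E\varepsilon^4)^{1/2},\qquad
A=\frac{2\zu^2(\E\varepsilon^8)^{1/4}}{\sigma_0}\ge2 .
\]
Under the null hypothesis of any of the four tests, $\mu_k=0$ for all $k\in K$ by
Lemma~\ref{l1} in Section~\ref{secB}, so $Z$ is the test statistic itself. The
next theorem holds under the alternatives as well.

\begin{theorem}\label{t1}
Assume $0<\zl\le\zu<\infty$, $\E\varepsilon^8<\infty$, and Conditions~\ref{c1},
\ref{c3} and~\ref{c4}. Let $\hk\in K$ be any measurable function of
$(\mathcal X_0,\mathcal X_2)$. For every $n\ge1$ and every interval
$I\subset[-\infty,\infty]$,
\begin{equation}\label{main}
\big|\PP(Z\in I)-\PP(N\in I)\big|
\le2\sigma_0^{-1/2}n^{1/4}B_1^{1/2}+10A^3n^{-1/4}.
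\end{equation}
\end{theorem}

The bound does not involve $p$, $R$, $\Mn$ or the test threshold. It implies the
original statements as follows.

\begin{corollary}[Theorems 1--4 of \citealp{chi2022}]\label{cor1}
Let the assumptions of Theorem~\ref{t1} hold.

\textnormal{(a)} Consider either VD test. For all large $n$, uniformly over
$B_1\in(0,1)$, $t>0$, $\Mn\ge1$ and the indices $j\notin S^*$ for which
Condition~\ref{c3} holds,
\[
\PP\big(|T_{\hk}/\widehat\sigma_{\hk}|\ge t\big)\le2\Phi(-t)+D_n,
\]
where
\begin{align*}
D_n={}&\sigma_0^{-1}\Big\{t(\log n)\big(10n^{-1/4}+4B_1^{1/8}\big)
+n^{1/4}B_1^{1/2}\Big\}\\
&+Rn^{1/4}B_1^{1/2}+\Mn^2(\log n)\big(n^{-1/4}+B_1^{1/4}\big).
\end{align*}

\textnormal{(b)} Consider either VDBP test. If $\sqrt nB_1\to0$, then $Z$
converges in distribution to $N$. If also $S^*=\emptyset$, so does
$T_{\hk}/\widehat\sigma_{\hk}$.
\end{corollary}

Part (a) gives Chi's Theorems 1 and 3 with the same $D_n$. Chi's Theorems 2 and 4
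reach the conclusion of (b) under Condition~\ref{c2},
$\E|\varepsilon|^{8\vee q}<\infty$, and
\begin{equation}\label{chirate}
n^{\beta_2}\Mn^2B_1+\sqrt nB_1\log(1/B_1)
+n^{-\frac12+\frac4{q-\beta}+\beta_2}\sqrt{\log(n\vee p)}\to0
\end{equation}
for some $0<\beta<q$ and $0<\beta_2<1/4$. The first term of \eqref{chirate}
forces $B_1\to0$, and the second then forces $\sqrt nB_1\to0$. Hence (b) contains
both theorems.

\section{Power analysis of the tests}\label{sec4}

Now let $\hk$ maximize $|G_k|$ as in Section~\ref{sec2.2}. Write
$\mu^*=\max_{k\in K}|\mu_k|$ for the signal strength and
$\tau=\zu^2(\E\varepsilon^4)^{1/2}$. The cost of selection is measured by
\[
\gamma_n=2\Big\{B_1+2\zu\sqrt{B_1}+\tau\sqrt{8\log(2|K|)/n}\Big\}\ind{|K|>1}.
\]

\begin{theorem}\label{t2}
Assume $\zu<\infty$, $\E\varepsilon^4<\infty$, $\mu^*>0$, and Conditions~\ref{c1}
and~\ref{c4}. Then $\PP(\widehat l\notin S^*)\le\gamma_n/\mu^*$. If
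Condition~\ref{c2} also holds, then for every $t>0$,
\[
\pi_n(t):=\PP\big(|T_{\hk}/\widehat\sigma_{\hk}|\le t\big)
\le\frac{\gamma_n+B_1+(1+t)\Lambda_nn^{-1/2}}{\mu^*},
\]
where $\Lambda_n=\tau+2(\zu+\Mn)\sqrt{B_1}$.
\end{theorem}

\begin{corollary}[Theorems 5--8 of \citealp{chi2022}]\label{cor2}
Assume $\zu<\infty$, $\E\varepsilon^4<\infty$, $\mu^*>\underline\mu>0$,
Conditions~\ref{c1} and~\ref{c4}, and Condition~\ref{c2} with
$\limsup_n\Mn^2B_1<\infty$.

\textnormal{(a)} For all large $n$, uniformly over $t>0$ and $j$, the VD tests
satisfy
\[
\underline\mu\,\pi_n(t)\le
\begin{cases}
B_1+(1+t)n^{-1/2}\log n&\text{with a given break},\\
\big\{\sqrt{B_1}+(1+t)n^{-1/2}\big\}\log n&\text{with a selected break}.
\end{cases}
\]

\textnormal{(b)} If $\sqrt{B_1}+\sqrt{\log(n\vee p)/n}=o(\underline\mu)$, both
VDBP tests satisfy $\PP(\widehat l\in S^*)\to1$ and $\pi_n(t)\to0$ for each
$t>0$. The first limit needs no assumption involving $\Mn$.
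\end{corollary}

Part (a) gives Chi's Theorems 5 and 7. Part (b) contains Theorems 6 and 8, which
assume more. They require a signal above $\underline\mu$ on every feature in
$S^*$, a finite $q$th moment of $\varepsilon$, and the rate condition with
$\sqrt{\log(n\vee p)/n}$ multiplied by $n^{2/(q-\beta)}$.

\section{Discussions}\label{sec5}

The P-values of the VD and VDBP tests are asymptotically valid once the mean
squared error of $\widehat m$ is $o(n^{-1/2})$, whatever the number of features.
The dimension enters our bounds only through power. Like the original theory,
ours assumes exact knockoffs and an independent training sample. It therefore
does not cover the implementation in Chi's experiments, where $\widehat m$ is
fitted on the inference sample. We do not claim that the rate in \eqref{main} is
optimal.

\begin{thebibliography}{99}

\bibitem[Bentkus and G\"otze(1996)]{bentkus1996}
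Bentkus, V. and F. G\"otze (1996). The Berry--Esseen bound for Student's
statistic. \emph{Annals of Probability} 24, 491--503.

\bibitem[Breusch and Pagan(1979)]{breusch1979}
Breusch, T. S. and A. R. Pagan (1979). A simple test for heteroscedasticity and
random coefficient variation. \emph{Econometrica} 47, 1287--1294.

\bibitem[Cand\`es et~al.(2018)]{candes2018}
Cand\`es, E., Y. Fan, L. Janson, and J. Lv (2018). Panning for gold: `model-X'
knockoffs for high dimensional controlled variable selection. \emph{Journal of
the Royal Statistical Society, Series B} 80, 551--577.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and
J. Robins (2018). Double/debiased machine learning for treatment and structural
parameters. \emph{Econometrics Journal} 21, C1--C68.

\bibitem[Chernozhukov et~al.(2021)]{chernozhukov2021}
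Chernozhukov, V., W. K. Newey, and R. Singh (2021). A simple and general debiased
machine learning theorem with finite sample guarantees. arXiv:2105.15197.

\bibitem[Chi(2022)]{chi2022}
Chi, C.-M. (2022). Testing for regression heteroskedasticity with
high-dimensional random forests. arXiv:2212.02101.

\bibitem[D\"umbgen et~al.(2010)]{dumbgen2010}
D\"umbgen, L., S. A. van de Geer, M. C. Veraar, and J. A. Wellner (2010).
Nemirovski's inequalities revisited. \emph{American Mathematical Monthly} 117,
138--160.

\bibitem[Feller(1971)]{feller1971}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its
Applications}, Volume II (2nd ed.). Wiley.

\bibitem[Kim and Ramdas(2024)]{kim2024}
Kim, I. and A. Ramdas (2024). Dimension-agnostic inference using cross
U-statistics. \emph{Bernoulli} 30, 683--711.

\bibitem[Petrov(1995)]{petrov1995}
Petrov, V. V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford
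University Press.

\bibitem[Rinaldo et~al.(2019)]{rinaldo2019}
Rinaldo, A., L. Wasserman, and M. G'Sell (2019). Bootstrapping and sample
splitting for high-dimensional, assumption-lean inference. \emph{Annals of
Statistics} 47, 3438--3469.

\bibitem[Ross(2011)]{ross2011}
Ross, N. (2011). Fundamentals of Stein's method. \emph{Probability Surveys} 8,
210--293.

\bibitem[Scheidegger et~al.(2022)]{scheidegger2022}
Scheidegger, C., J. H\"orrmann, and P. B\"uhlmann (2022). The weighted
generalised covariance measure. \emph{Journal of Machine Learning Research} 23.
arXiv:2111.04361.

\bibitem[Shah and Peters(2020)]{shah2020}
Shah, R. D. and J. Peters (2020). The hardness of conditional independence
testing and the generalised covariance measure. \emph{Annals of Statistics} 48,
1514--1538.

\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
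\begin{center}{\bf\Large Supplementary Material}\end{center}

\noindent
Section~\ref{secA} proves the theorems and corollaries, and Section~\ref{secB}
proves the lemmas they use. We drop the subscript $k$ when $k=\hk$, and let
$\mathcal G$ be the $\sigma$-algebra generated by $(\mathcal X_0,\mathcal X_2)$.
Given $\mathcal G$, the quantities $\widehat m$, $\hk$, $\mu$ and $\sigma$ are
fixed, and by Condition~\ref{c4} the observations in $\mathcal X_1$ are still
i.i.d.\ with their original law.

We use the Berry--Esseen inequality in the following form
\citep[Section XVI.5]{feller1971}: if $\xi_1,\dots,\xi_n$ are i.i.d.\ with mean
zero and variance one, then
$\sup_x|\PP(L(\xi)\le x)-\Phi(x)|\le3n^{-1/2}\E|\xi_1|^3$.

\section{Proof of theorems}\label{secA}

\subsection{Proof of Theorem~\ref{t1}}

We show that $\Phi(Z)$ is close in mean to a nearly uniform variable.

\medskip\noindent\emph{Step 1: the oracle statistic.}
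By Lemma~\ref{l1}, $\sigma\ge\sigma_0$. Let $\xi_i=(W_i-\mu)/\sigma$, where $W_i$
is the $i$th entry of $\bW$, and let $Z^\star=L(\xi)$. Given $\mathcal G$, the
$\xi_i$ are i.i.d.\ with mean zero and variance one. Since
$|W_i|\le\zu^2\varepsilon_i^2$, Minkowski's inequality bounds their conditional
fourth moment by $A^4$. We apply the Berry--Esseen inequality given $\mathcal G$
and average to get
\begin{equation}\label{be}
\sup_x|\PP(Z^\star\le x)-\Phi(x)|\le3A^3n^{-1/2}.
\end{equation}
Moreover, $|x-1|\le|x^2-1|$ for $x\ge0$, so
\begin{equation}\label{sd}
\E|s(\xi)-1|\le\E\Big|n^{-1}\sum_{i=1}^n(\xi_i^2-1)\Big|+\E\bar\xi^{\,2}
\le A^2n^{-1/2}+n^{-1}\le2A^2n^{-1/2}.
\end{equation}

\noindent\emph{Step 2: comparison after applying $\Phi$.}
Write $Z=y/\lambda$ with $y=(T-\sqrt n\mu)/\sigma$ and
$\lambda=\widehat\sigma/\sigma$. Then
\[
y-Z^\star=\frac{T-L(\bW)}{\sigma},\qquad
\lambda-s(\xi)=\frac{\widehat\sigma-s(\bW)}{\sigma}.
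\]
By Lemma~\ref{l2}, each of these has mean absolute value at most $b_n/\sigma_0$,
where $b_n=\sqrt nB_1+2\zu\sqrt{B_1}$. Lemma~\ref{l3} and \eqref{sd} now give
\begin{equation}\label{close}
\E|\Phi(Z)-\Phi(Z^\star)|\le b_n/\sigma_0+A^2n^{-1/2}=:h^2,\qquad h>0.
\end{equation}

\noindent\emph{Step 3: from means to probabilities.}
Call $J\subset[0,1]$ an arc if $J$ or $[0,1]\setminus J$ is an interval, and let
$|J|$ be its length. By \eqref{be}, every arc satisfies
$\PP(\Phi(Z^\star)\in J)\le|J|+6A^3n^{-1/2}$. For a nonempty arc $J$, the set
$J_r=\{u\in[0,1]:\operatorname{dist}(u,J)\le r\}$ is an arc of length at most
$|J|+2r$. The function
\[
f(u)=\frac1h\int_0^h\ind{u\in J_r}\,dr
=\max\{0,\,1-\operatorname{dist}(u,J)/h\}
\]
equals one on $J$ and is $h^{-1}$-Lipschitz. Hence, by \eqref{close},
\[
\PP(\Phi(Z)\in J)\le\E f(\Phi(Z))\le\E f(\Phi(Z^\star))+h
\le|J|+2h+6A^3n^{-1/2}.
\]
The resulting bound is trivial for empty $J$. Applying it to $\Phi(I)$ and to its
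complement in $[0,1]$ yields
\[
|\PP(Z\in I)-\PP(N\in I)|\le2h+6A^3n^{-1/2}.
\]
Finally, $b_n\le(n^{1/4}B_1^{1/2}+\zu n^{-1/4})^2$ and $\zu^2/\sigma_0\le A^2$.
Thus $h\le\sigma_0^{-1/2}n^{1/4}B_1^{1/2}+2An^{-1/4}$, and \eqref{main}
follows.\qed

\subsection{Proof of Corollary~\ref{cor1}}

Under either null hypothesis, Lemma~\ref{l1} gives $\mu=0$ and hence
$Z=T/\widehat\sigma$. Part (b) is now immediate from \eqref{main}. For (a), take
$I=(-t,t)$. Since $2\sigma_0^{-1/2}\le\sigma_0^{-1}+1$, the right-hand side of
\eqref{main} is at most
\[
(\sigma_0^{-1}+1)\,n^{1/4}B_1^{1/2}+n^{-1/4}\log n\le D_n
\]
as soon as $\log n\ge10A^3$.\qed

\subsection{Proof of Theorem~\ref{t2}}

Let $\Delta=\mu^*-|\mu|\ge0$ be the signal lost in selection. If $|K|=1$, then
$\Delta=0$. In general $\Delta\le2\max_{k\in K}|G_k-\mu_k|$, because $\hk$
maximizes $|G_k|$. So Lemma~\ref{l4} gives $\E\Delta\le\gamma_n$. By
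Lemma~\ref{l1}, $\widehat l\notin S^*$ implies $\Delta=\mu^*$, and Markov's
inequality proves the first claim.

If $|T/\widehat\sigma|\le t$, then $|T|\le t\widehat\sigma$, and therefore
\begin{equation}\label{accept}
\mu^*\le\Delta+n^{-1/2}\big(|T-\sqrt n\mu|+t\widehat\sigma\big).
\end{equation}
Given $\mathcal G$, the variable $L(\bW)$ has mean $\sqrt n\mu$ and variance
$\sigma^2\le\tau^2$. By Lemma~\ref{l2},
\[
\E|T-\sqrt n\mu|\le b_n+\tau\le\sqrt nB_1+\Lambda_n .
\]
Put $\delta=m(\bX)-\widehat m(\bX)$. Condition~\ref{c2} gives
$[Y-\widehat m(\bX)]^2\le\zu^2\varepsilon^2+2\zu|\varepsilon\delta|+2\Mn|\delta|$.
Since $\varepsilon$ is independent of $\delta$, Minkowski's inequality yields
\[
\E\widehat\sigma\le\big\{\E[Y-\widehat m(\bX)]^4\big\}^{1/2}\le\Lambda_n .
\]
Markov's inequality applied to \eqref{accept} proves the second claim.\qed

\subsection{Proof of Corollary~\ref{cor2}}

The assumption on $\Mn$ gives $\Lambda_n=O(1)$. For the VD tests, $\gamma_n=0$
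with a given break, and $\gamma_n+B_1=O(\sqrt{B_1}+n^{-1/2})$ with a selected
break. The implied constants are free of $j$ and $t$, and their sum is eventually
below $\log n$. Theorem~\ref{t2} then gives (a). For the VDBP tests, $|K|=pR$, so
\[
\gamma_n+B_1+n^{-1/2}=O\Big(\sqrt{B_1}+\sqrt{\log(n\vee p)/n}\Big)
=o(\underline\mu),
\]
and the two claims of Theorem~\ref{t2} give (b).\qed

\section{Technical lemmas}\label{secB}

Throughout this section, $\zu<\infty$, $\E\varepsilon^4<\infty$, and
Conditions~\ref{c1} and~\ref{c4} hold. Lemma~\ref{l4} is needed only for power.

\subsection{Lemma~\ref{l1} and its proof}

\begin{lemma}\label{l1}
Let $k=(l,a)\in K$. If $l\notin S^*$, then $\mu_k=0$. Under Condition~\ref{c3},
$\sigma_k\ge\sigma_0$, whether or not $l\in S^*$.
\end{lemma}

\begin{proof}
Write $\zeta=\zeta(\bX_{S^*})$. If $l\notin S^*$, then $\zeta$ is a function of
$\bX_{-l}$, so the knockoff property gives $\mu_k=\E(d_k\zeta^2)=0$. For any $l$,
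the variable $Q=d_k\varepsilon^2$ has mean zero, because $X_l$ and
$\widetilde X_l$ have the same law. Since $W_k=\zeta^2Q$, the Cauchy--Schwarz
inequality gives
\[
\sigma_k(\E Q^2)^{1/2}\ge\operatorname{Cov}(W_k,Q)=\E(\zeta^2Q^2)\ge\zl^2\,\E Q^2 .
\]
It remains to note that
$\E Q^2=\PP(d_k\ne0)\,\E\varepsilon^4\ge c\,\E\varepsilon^4>0$.
\end{proof}

\subsection{Lemma~\ref{l2} and its proof}

\begin{lemma}\label{l2}
Both $\E|T-L(\bW)|$ and $\E|\widehat\sigma-s(\bW)|$ are at most
$b_n=\sqrt nB_1+2\zu\sqrt{B_1}$.
\end{lemma}

\begin{proof}
Let $d_i$, $\zeta_i$ and $\delta_i$ be the values of $d_{\hk}$, $\zeta$ and
$m-\widehat m$ at the $i$th observation of $\mathcal X_1$. Then
$\widehat{\bW}-\bW=u+v$, where $u_i=d_i\delta_i^2$ and
$v_i=2d_i\delta_i\zeta_i\varepsilon_i$. Let $\nu$ be either of the seminorms
$|L|$ and $s$. By the triangle inequality, it suffices to show that
$\E\nu(u)+\E\nu(v)\le b_n$.

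Since $s(w)\le n^{-1/2}\|w\|_2\le n^{-1/2}\|w\|_1$, both seminorms are bounded by
$n^{-1/2}\|\cdot\|_1$. Hence $\E\nu(u)\le\sqrt nB_1$. Given $\mathcal G$, the
$v_i$ are i.i.d.\ with mean zero. Hence, for both seminorms,
$\E\nu(v)^2\le\E v_1^2\le4\zu^2B_1$, and so $\E\nu(v)\le2\zu\sqrt{B_1}$.
\end{proof}

\subsection{Lemma~\ref{l3} and its proof}

\begin{lemma}\label{l3}
For all $x,y\in\R$ and $\lambda\ge0$,
$|\Phi(y/\lambda)-\Phi(x)|\le\frac12(|y-x|+|\lambda-1|)$.
\end{lemma}

\begin{proof}
As $\Phi'\le1/2$, it suffices to prove
$|\Phi(y/\lambda)-\Phi(y)|\le|\lambda-1|/2$. By symmetry we may take $y\ge0$. If
$\lambda=0$, both values of $\Phi$ lie in $[1/2,1]$ and we are done. Otherwise
put $z=y/\lambda$. The function $g=\Phi-1/2$ is increasing and concave on
$[0,\infty)$ with $g(0)=0$, so $g(\lambda z)$ lies between $g(z)$ and
$\lambda g(z)$. Therefore
$|g(\lambda z)-g(z)|\le|\lambda-1|\,g(z)\le|\lambda-1|/2$.
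\end{proof}

\subsection{Lemma~\ref{l4} and its proof}

The symmetrization argument below is a standard proof of Nemirovski's inequality;
see \citet{dumbgen2010}.

\begin{lemma}\label{l4}
$\E\max_{k\in K}|G_k-\mu_k|\le B_1+2\zu\sqrt{B_1}+\tau\sqrt{8\log(2|K|)/n}$.
\end{lemma}

\begin{proof}
With $\delta=m(\bX)-\widehat m(\bX)$, we have
$|\widehat W_k-W_k|\le\delta^2+2\zu|\varepsilon\delta|$. This bound is free of
$k$ and has mean at most $B_1+2\zu\sqrt{B_1}$. It remains to treat the averages
of $W_k$.

Let $W'_{ik}$ and $\varepsilon'_i$ be the values of $W_k$ and $\varepsilon$ on
$\mathcal X_2$, and let $\omega_1,\dots,\omega_n$ be independent fair signs,
independent of the data. Put $F=\max_k|\sum_i\omega_iW'_{ik}|$ and
$H=\zu^2\{\sum_i(\varepsilon'_i)^4\}^{1/2}$. Comparison with an independent copy
of the sample and Jensen's inequality give
\[
\E\max_{k\in K}\Big|n^{-1}\sum_{i=1}^n(W'_{ik}-\mu_k)\Big|\le2n^{-1}\E F .
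\]
Since $\cosh x\le e^{x^2/2}$, we have
$\E(e^{\theta F}\mid\mathcal X_2)\le2|K|e^{\theta^2H^2/2}$ for every $\theta>0$.
Jensen's inequality and optimization over $\theta$ give
$\E(F\mid\mathcal X_2)\le H\sqrt{2\log(2|K|)}$. The lemma follows from
$\E H\le\sqrt n\,\tau$.
\end{proof}

\end{document}
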